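# Missing Weights: A Greedy Random Forest That Learns Every Junta

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy trees are widely thought unable to find pure interactions, such as XOR, among many irrelevant features. We show that the forest of Denil, Matheson and de Freitas is an exception. Its split criterion adds the variances of the two children without weighting them by size. We prove that, for a wide range of its parameters, even a single tree consistently estimates every noisy function of $s$ thresholded features, out of $D$ independent continuous features, from $D^{O(s)}$ samples. No marginal effects, lookahead or perturbation of the distribution are needed. The tree cuts thin, noise-driven slices off its cell, and these slices destroy the cancellations that hide the interaction.

## 1 Introduction

A random forest (Breiman, 2001) averages trees whose splits are chosen by scoring one feature at a time. This works in high dimension when the relevant features have marginal effects. When they have none, as for parity, the scores at the root say nothing about which features matter. The existing high-dimensional guarantees exclude such functions.

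Denil, Matheson and de Freitas (2014) introduced a forest and proved it consistent in fixed dimension. Its criterion differs from that of CART in one detail: the mean squared errors of the children are not weighted by their sizes. Their proof does not use the criterion, and they do not comment on the difference. We take the formula as printed and ask what it can learn when most features are irrelevant.

The answer is every junta, that is, every function of $s$ bits $\mathbb I\{X_j>\theta_j\}$. For example, suppose each node examines about $D/3$ features and uses $\sqrt D$ points to set its search ranges. Then Theorem 7 gives risk $D^{-\Omega(1)}$ from $D^{O(s)}$ samples. To our knowledge this is the first polynomial guarantee for all juntas, under an unperturbed distribution, for a tree that scores features one at a time.

Without the weights, the noise in the score of a split grows as one child shrinks. A tree that sees no signal therefore removes very thin slices, and can afford to cut a great many features while keeping nearly all of its data. Once the relevant features have been cut, their bits are slightly biased and marginal effects appear. The difficulty is that all these cuts are chosen from the same data.

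## 2 Related work

High-dimensional consistency of greedy trees is known under submodularity (Syrgkanis and Zampetakis, 2020), sufficient impurity decrease (Chi et al., 2022) and additivity (Klusowski and Tian, 2024). Each condition rules out XOR.

For uniform binary features, Tan et al. (2024) prove that greedy trees and forests need $e^{\Omega(D)}$ samples for any function without the merged staircase property. Their bound covers general marginal criteria. Corollary 8 shows that adding independent noise to the data removes this barrier for the unweighted criterion. Like them, we couple the path of the query point to a modified path.

Other remedies change the algorithm or the distribution. Blum et al. (2024) and Gao et al. (2026) study two-step and lookahead splits. Page and Ray (2003) reweight the data to bias the bits. Brutzkus et al. (2020), building on Kalai and Teng (2008), prove that ID3 learns juntas when a product distribution is randomly perturbed, even for $s=\log D$. Theirs is the closest positive result, and we take from it the idea that generic biases expose a junta. Here the greedy rule has to produce the biases itself.

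The preference of trees for end cuts goes back at least to Breiman et al. (1984), and Cattaneo et al. (2022) show that it harms pointwise accuracy. Ishwaran (2015) argues that end cuts help by preserving sample size. He also studies the unweighted criterion, which he finds inferior to the weighted one.

## 3 Algorithm

We recall the forest of Denil et al. and fix the details that their description leaves open.

### 3.1 Tree construction

Each tree labels each of the $n$ observations a *structure* point or an *estimation* point by a fair coin. It then splits cells recursively, using fresh randomness at each node. The parameters are $\lambda$, $m$ and $k$.

### 3.2 Leaf expansion

At a cell $A$, a uniformly random set of $\min(1+\mathrm{Poisson}(\lambda),D)$ dimensions are the *candidates*. Independently for every dimension $j$, we draw $m$ structure points of $A$ by index, with replacement. Their $j$th coordinates span the *range* of $j$.

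A split $(j,x)$ has children $A'=A\cap\{x_j\le x\}$ and $A''=A\setminus A'$. It is *valid* if $j$ is a candidate, $x$ is the $j$th coordinate of a structure point of $A$ and lies in the range, and each child contains a structure point and at least $k$ estimation points.

Let $\mathrm{Err}(A)$ be the empirical variance of the structure responses in $A$. The tree takes the valid split maximizing $\mathrm{Err}(A)-\mathrm{Err}(A')-\mathrm{Err}(A'')$, breaking ties in a fixed order, and stops if there is none. Equivalently, it maximizes the *gain*
$$G=2\,\mathrm{Err}(A)-\mathrm{Err}(A')-\mathrm{Err}(A'').$$

### 3.3 Prediction

A tree returns the mean estimation response in the leaf of the query point. The forest $f_n^{(M)}$ averages $M\ge1$ trees. Its risk is $R=\mathbb E|f_n^{(M)}(X)-f(X)|^2$, where $f(x)=\mathbb E[Y\mid X=x]$.

## 4 Consistency

**Definition 1.** In an *$s$-junta model*, the $D$ coordinates of $X$ are independent with continuous distribution functions, and $Y\in[0,1]$. After relabeling the coordinates, the law of $Y$ given $X$ is $Q_\beta$, where $\beta=(\mathbb I\{X_j>\theta_j\})_{j\le s}$. No bit is almost surely constant, and each $Q_\beta$ has at least three support points.

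The algorithm uses only ranks, so we take $X$ uniform on $[0,1]^D$ and $\theta_j\in(0,1)$. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $s$, the $\theta_j$ and the $Q_\beta$.

Put $B=mD$. Throughout we assume that, for some $K\ge\log n$,
$$\min(m,D)\ge K^{70},\qquad n\ge kB^{C_0s},\qquad \lambda\ge 2D\ \text{ or }\ \big(\lambda\ge D/3\text{ and }m\le D/K^{70}\big).\tag{1}$$
Here $C_0$ is a large absolute integer. Factors written $B^{O(s)}$ have absolute constants in the exponent, so they are at most $n^{1/100}$. Since $R\le1$, we may assume that $K$ exceeds any given constant. Set
$$\Lambda=D\log n\le B,\qquad T=B^3,\qquad \omega=B^{-12},\qquad \rho=B^{-44},\qquad\delta=K^{22}/B .$$

**Definition 2.** Let $A=\prod_j(l_j,r_j]$ have volume $|A|\ge B^{-7s}$. For $j\le s$, the point $\theta_j$ divides side $j$ into two parts, possibly empty. Dimension $j$ is *active* if both parts have length at least $\rho$ and the side has length at least $1/B$. It is *resolved* if one part, the *sliver*, has length at most $n^{-3/4}$.

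Suppose every $j\le s$ is active or resolved. The *ideal law* on $A$ takes $X$ uniform on $A$ and $Y\sim Q_\beta$, with each resolved bit fixed at its value outside the sliver. Dimension $j$ is *flat* if, under this law, the first two moments of $Y$ given $X_j$ are constant.

Only active dimensions can fail to be flat, and whether they do is decided by polynomials in the endpoints. Put $w_i(0)=\theta_i-l_i$ and $w_i(1)=r_i-\theta_i$. Given $j\in J\subseteq\{1,\dots,s\}$, $\nu\in\{1,2\}$ and values for the bits outside $J$, define
$$\Phi_{j,\nu}=\sum_\beta(-1)^{\beta_j}\Big(\int y^\nu\,dQ_\beta\Big)\prod_{i\in J\setminus\{j\}}w_i(\beta_i),$$
where the sum is over $\beta$ with those values. Let $\mathcal F$ be the finite family generated from all these polynomials by partial differentiation and the substitutions $l_i=0$ and $r_i=1$. Its members are affine in each variable. Let $c_0>0$ be a lower bound on the moduli of its nonzero constant members. An endpoint has *moved* if it differs from its value at the root.

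**Definition 3.** A cell with $|A|\ge B^{-7s}$ is *good* if every $j\le s$ is active or resolved, and
$$|\Phi(A)|\ge c_0\rho^{\deg\Phi}\tag{2}$$
for every nonzero $\Phi\in\mathcal F$ whose variables are all moved endpoints of active dimensions. A good cell is *blind* if all dimensions are flat. It is *pure* if it is blind and every active dimension has a moved endpoint.

The *critical values* of an active dimension $j$ are $\theta_j$ and the roots of the nonconstant affine functions obtained from members of $\mathcal F$ by varying $l_j$ or $r_j$, with the other endpoints as in $A$.

The root is good, and each cell has $O(1)$ critical values.

**Proposition 4.** *Let $A$ be good.*

*(a) A child satisfies (2) if the split dimension is not active in it, or if the threshold is at least $\rho$ from every critical value.*

*(b) If $j$ is not flat, then the first or second ideal moment of $Y$ jumps by at least $c_0\rho^s$ at $\theta_j$. Moreover, $j$ is not flat in any good child with the same active dimensions.*

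*(c) If $A$ is pure, then $f$ is constant on $A$ outside the slivers.*

*Proof.* (a) In the first case no variable occurring in (2) changes. In the second, let $z$ be the endpoint that moves, and let $\Phi$ be a polynomial in (2) for the child that involves $z$. Then $\partial_z\Phi$ is nonzero, has lower degree, and satisfies (2) in $A$. The new value of $z$ is at least $\rho$ from the root of $\Phi$, so $|\Phi|\ge\rho|\partial_z\Phi|$.

(b) Let $J$ be the active set, and fix the other bits as in the ideal law. Up to sign, the jump in the $\nu$th moment is $\Phi_{j,\nu}(A)$ divided by the product of the other active side lengths. Substitute the unmoved endpoints into $\Phi_{j,\nu}$. The result is either the zero polynomial or satisfies (2). If it is nonzero, it remains so when fewer endpoints are substituted.

(c) For each active $j$, the substituted $\Phi_{j,1}$ is the zero polynomial. Leave one moved endpoint free in each other active dimension and fix the rest. The products $\prod_i w_i(\beta_i)$ are then linearly independent. Their coefficients vanish, so flipping bit $j$ never changes the mean of $Q_\beta$. ∎

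Let $A_0\supset A_1\supset\cdots$ be the cells of one tree that contain the query point $X$. It suffices to find a pure cell on this path.

**Proposition 5.** $R\lesssim 1/k+1/K+\mathbb P(\text{no }A_t\text{ is pure})$.

*Proof.* By Jensen's inequality we may take $M=1$. The partition does not use the estimation responses, so their noise contributes at most $1/k$.

Let $\Sigma=\{x:\min_{j\le s}|x_j-\theta_j|\le n^{-3/4}\}$, and let $N^e$ count estimation points. If $X\notin\Sigma$ and its leaf $L$ lies in a pure cell, the conditional bias is at most $N^e(L\cap\Sigma)/N^e(L)$. On the event of Lemma 9 in the appendix, every leaf has $|L|\lesssim\Lambda N^e(L)/n$. These leaves therefore contribute $O(\Lambda|\Sigma|)$ in expectation. Finally, $\Lambda|\Sigma|\lesssim1/K$. ∎

We call the split of $A_t$ *step* $t$. At a good cell $A$ write $N=n|A|$ and $\tau=\sqrt{B/N}$. Let $p$ be the relative volume of the smaller child.

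**Definition 6.** A step at a good cell is *flat* if it splits a flat dimension, *strong* if $G\ge K^{-5}\tau$, and *adequate* if $G\ge K^{-15}\tau$. It is *regular* if:

- (R1) there are at least $D/4$ candidates, and $D$ candidates when $\lambda\ge2D$;
- (R2) with each side rescaled to $[0,1]$, every range contains $[1/3,2/3]$ and lies in $[B^{-5},1-B^{-5}]$;
- (R3) in each active dimension, the ends of the range are at least $3\omega$ from every critical value.

We can now prove the main result.

**Theorem 7.** *In every $s$-junta model, under (1), the forest with any number of trees satisfies*
$$R\le C\left(\frac1k+\frac1K\right),$$
*where $C$ depends only on $s$, the $\theta_j$ and the $Q_\beta$.*

*Proof.* With probability $1-O(1/K)$, the event of Lemma 9 holds, and so do the following statements about steps $t<T$ at good cells. The results cited are in Appendix A.

1. Every step is regular, and at most $T/2$ steps have $p<B^{-2}$ (Lemma 10).
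2. There are $O(mK)$ steps at cells that are not blind (Lemma 13).
3. A step is adequate whenever at least $D/2$ of the sides $j>s$ contain $(\delta,1/2)$ (Proposition 16).
4. At cells that are blind but not pure, $O(D/K)$ steps fail to be strong (Proposition 17).
5. No flat step with $p\le1/4$ splits an active dimension within $\rho$ of a critical value (Proposition 18).
6. $|X_j-\theta_j|\ge1/B$ for all $j\le s$. Also, $X$ enters the larger child at every flat step at which the sum of $p$ over the flat steps so far, including this one, is at most $1/K$.

The last statement uses that $X$ is uniform in its current cell, given the tree and the path so far.

Suppose that $t<T$ and that $A_0,\dots,A_t$ are good but not pure. Suppose also that the earlier steps were adequate, and that $X$ entered the larger child at the flat ones. We show that step $t$ has these properties too and that $A_{t+1}$ is good.

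*The step is adequate.* By Proposition 4(b), a non-blind cell is followed by a blind one only when a dimension is resolved. So the blind cells form at most $s+1$ runs. We count the sides $j>s$ that fail to contain $(\delta,1/2)$.

- Those cut at non-blind cells number zero if $\lambda\ge2D$, by Lemma 13. Otherwise they number $O(mK)=O(D/K)$.
- Those cut at blind cells by a step that was not strong number $O(D/K)$.
- Each remaining one lost length at least $\delta$ in strong steps at blind cells. By Lemma 12(b), such steps remove total length $O(K^{21}/m)=O(D\delta/K)$.

The count is $O(D/K)$, so statement 3 applies.

*Flat steps remove little.* By Lemma 12(b), the steps at blind cells up to and including $t$ have $\sum p\lesssim K^{31}/m$. Flat steps at other cells do not occur if $\lambda\ge2D$. Otherwise there are $O(mK)$ of them, and Lemma 12(a) applies to each with $d=O(mK)$ and $\eta=O(K^{31}/m)$. Their total is
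$$\sum p\lesssim mK\cdot\frac{K^{31}(mK+K^{31}D/m)}{B}=\frac{K^{33}m}{D}+\frac{K^{63}}{m}.$$
Hence the sum over all flat steps is below $1/K$. If step $t$ is flat, then $X$ enters the larger child and statement 5 applies.

*The child is good.* If step $t$ is not flat, Lemma 13 puts its threshold within $n^{-3/4}$ of $\theta_j$ or of an end of the range. By (R3) and statement 5, a split of an active dimension therefore either resolves it or stays $\rho$ away from its critical values. A side containing both $X_j$ and $\theta_j$ has length at least $1/B$. So every $j\le s$ remains active or resolved, and (2) follows from Proposition 4(a).

Steps that are not flat cut only active sides. By (R2), together they retain at least a fraction $B^{-6}$ of each. The flat steps together retain at least half the volume. Thus $|A_{t+1}|\ge B^{-7s}$, which completes the induction.

If no cell before time $T$ were pure, then $A_T$ would be good. But statement 1 would give $|A_T|\le(1-B^{-2})^{T/2}<B^{-7s}$. So a pure cell is reached, and Proposition 5 applies. ∎

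Binary features and noiseless responses are covered after a preprocessing step that needs no knowledge of the target.

**Corollary 8.** *Let $Z\in\{0,1\}^D$ have independent coordinates. Let $Y\in[0,1]$ depend on $Z$ only through $s$ of them, and keep the joint law of $Y$ and these coordinates fixed as $D\to\infty$. Replace $Z_j$ by $Z_j+U_j$ and $Y$ by $(Y+U_0)/2$, where the $U_j$ are independent and uniform on $[0,1]$. Take $\lambda=D/3$, $m=\lceil\sqrt D\rceil$, $k=D$ and $n=D^{3C_0s}$. Then $2f_n^{(M)}-1/2$ estimates $\mathbb E[Y\mid Z]$ with risk $O(D^{-1/140})$.*

*Proof.* After constant bits are dropped from the relevant set, the new data follow a junta model. For large $D$, (1) holds with $K=(D/m)^{1/70}$. ∎

## 5 Discussion

Denil et al. introduced the search range to keep trees balanced, but success here requires very unbalanced trees. The symmetry argument of Tan et al. shows why. Consider XOR of two unbiased bits, and a tree of depth at most $d$ that scores dimensions separately and symmetrically. If it ignores one relevant dimension, the other $D-1$ are exchangeable. So the path of $X$ cuts a relevant dimension with probability at most $2d/(D-1)$. Trees that leave a fixed fraction of the points in each child, as in Wager and Athey (2018), have $d=O(\log n)$ and need $e^{\Omega(D)}$ samples.

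The form $D^{O(s)}$ is probably the best possible. A tree is built in polynomial time, so $D^{o(s)}$ samples would give a $D^{o(s)}$-time algorithm for noisy sparse parities, which is conjectured not to exist. Our numerical exponents are far from optimized, and we make no claim about practical sample sizes.

## 6 Conclusion

The criterion printed by Denil et al. lets a greedy tree learn every junta in polynomial time, because its end cuts supply the perturbation that smoothed analysis assumes. We leave open the cases of fixed $m$, dependent features and smooth interactions.

## References

Blum, R., Hiabu, M., Mammen, E. and Meyer, J. T. Pure interaction effects unseen by random forests. arXiv:2406.15500, 2024.

Breiman, L. Random forests. *Machine Learning*, 2001.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. *Classification and Regression Trees*. Wadsworth, 1984.

Brutzkus, A., Daniely, A. and Malach, E. ID3 learns juntas for smoothed product distributions. *COLT*, 2020.

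Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805, 2022.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. Asymptotic properties of high-dimensional random forests. *Annals of Statistics*, 2022.

Denil, M., Matheson, D. and de Freitas, N. Narrowing the gap: random forests in theory and in practice. *ICML*, 2014. arXiv:1310.1415.

Gao, A., Liu, T., Han, R. and Tian, L. Learned look-ahead splitting rule for CART. arXiv:2609.16440, 2026.

Ishwaran, H. The effect of splitting on random forests. *Machine Learning*, 2015.

Kalai, A. T. and Teng, S.-H. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. Preprint, 2008.

Klusowski, J. M. and Tian, P. M. Large scale prediction with decision trees. *JASA*, 2024.

Page, D. and Ray, S. Skewing: an efficient alternative to lookahead for decision tree induction. *IJCAI*, 2003.

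Syrgkanis, V. and Zampetakis, M. Estimation and inference with trees and forests in high dimensions. *COLT*, 2020.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394, 2024.

Wager, S. and Athey, S. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.

## A Technical results

Let $P_ng=(2/n)\sum g(X_i,Y_i)$, with the sum over structure points, and let $Pg$ be its mean. For $\nu\in\{0,\dots,4\}$ put $e(F)=(P_n-P)(Y^\nu\mathbb I\{X\in F\})$.

**Lemma 9.** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold.*

*(a) If $F$ is a box or a difference of two boxes, and involves at most $d\ge1$ coordinates, then $|e(F)|\lesssim\sqrt{|F|d\log n/n}+d\log n/n$. The same holds for the estimation points.*

*(b) For every box $A$, summing over its sides of length at least $1/3$,*
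$$\sum_j|e(A\cap\{x_j\le\delta\})|\lesssim\sqrt{|A|D\delta\Lambda/n}+D\Lambda/n .$$

*Proof.* Rounding endpoints to multiples of $n^{-2}$ brackets $F$ between two of $n^{O(d)}$ fixed sets, whose volumes differ by $O(1/n)$. Bernstein's inequality and a union bound give (a).

For (b), do the same with the functions $Y^\nu\mathbb I_A\sum_j\sigma_j\mathbb I\{x_j\le\delta\}$, where $\sigma\in\{-1,0,1\}^D$ is supported on the stated sides. They are bounded by $D$, and their second moments are $O(|A|D\delta)$ because $D\delta\le1$. By (a), rounding costs $O(D\Lambda/n)$. ∎

From now on, deterministic claims are made on $\mathcal E$, and failure events are intersected with $\mathcal E$. We write $u\in[0,1]$ for the relative position of a threshold $x$ in its side.

In a good cell, let $x$ lie in the range of a candidate and have $B^{-5}\le u\le1-B^{-5}$. Lowering $x$ to the nearest structure point preserves its gain and changes $u$ by $O(\Lambda/N)$. By (1), both children then contain at least $k$ estimation points. We may therefore compare the chosen split with any such $x$.

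**Lemma 10.** *With probability $1-O(1/B)$, all steps $t<T$ at good cells are regular, and at most $T/2$ of them have $p<B^{-2}$.*

*Proof.* Condition on the data and the path so far. A draw falls in a given interval of relative length $v\ge B^{-44}$ with probability $(1+o(1))v$. So (R1) fails with probability at most $e^{-cD}$, (R2) with probability $O(D(3/4)^m+B^{-4})$, and (R3) with probability $O(m\omega B)$. Sum over $T$ steps. Likewise $p<B^{-2}$ has probability $O(1/B)$ at each step, and Markov's inequality gives the second claim. ∎

Let $\mu$ and $V$ be the ideal mean and variance of $Y$ on a good cell $A$. Put $\xi=(Y-\mu)^2-V$ and $H(F)=P_n(\xi\,\mathbb I_F)$. For a flat dimension $j$ define
$$b(x)=\frac{H(A\cap\{x_j\le x\})-uH(A)}{|A|},\qquad\varphi(u)=\frac1u-\frac1{1-u}.$$

**Lemma 11.** *In a flat dimension, $|b(x)-b(x')|\lesssim\sqrt{|u-u'|\Lambda/N}+n^{-2/3}$. For $B^{-5}\le u\le1-B^{-5}$,*
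$$G(x)=-\varphi(u)\,b(x)+O(n^{-2/3}).\tag{3}$$

*Proof.* On a slab $F$ of $A$ in dimension $j$, both $\xi$ and $Y-\mu$ have ideal mean zero. The slivers have volume $O(n^{-3/4})$. Hence
$$|H(F)|+|P_n((Y-\mu)\mathbb I_F)|\lesssim\sqrt{|F|\Lambda/n}+n^{-3/4},\tag{4}$$
which gives the first claim. For $F=A,A',A''$,
$$\mathrm{Err}(F)=V+\frac{H(F)}{P_nF}-\Big(\frac{P_n((Y-\mu)\mathbb I_F)}{P_nF}\Big)^2=V+\frac{H(F)}{|F|}+O(B^{O(s)}/n).$$
Substituting into $G$ gives (3). ∎

The terms with which we compare these errors are all at least $B^{-O(s)}n^{-1/2}$, so we absorb errors of order $n^{-2/3}$ without comment.

**Lemma 12.** *(a) Suppose that the side lengths of a good cell, outside some $d\ge1$ dimensions, have product at least $1-\eta\ge1/2$. Then a regular adequate flat step has $p\lesssim K^{31}(d+\eta D)/B$. In particular, such a step always has $p\lesssim K^{31}/m$.*

*(b) Consider regular adequate steps at consecutive blind cells, each cell being the larger child of the one before. Then $\sum p\lesssim K^{31}/m$, and the sum over the strong steps is $O(K^{21}/m)$.*

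*Proof.* (a) Let $L$ be the smaller child. Obtain $L^*$ by extending its sides to $[0,1]$, except in the split dimension and the $d$ given ones. Then $|L^*|\le2|L|$ and $|L^*\setminus L|\le2\eta|L|$. Lemma 9(a) for these two sets gives $|H(L)|/|A|\lesssim\sqrt{p(d+\eta D)K/N}$. By (3) and (4),
$$K^{-15}\tau\le G\lesssim\sqrt{(d+\eta D)K/(Np)}+\tau\sqrt{K/m}.$$
The last term is negligible, and the bound follows. For the final claim take $d=D$.

(b) The ideal mean and variance are the same throughout the run, up to $B^{O(s)}n^{-3/4}$ from slivers, so we use the $\xi$ of its first cell $A$. By (3), passing to the larger child increases $H(F)/|F|$, where $F$ is the current cell, by
$$\frac{p\,(G+O(n^{-2/3}))}{1-2p}\ge\frac{pG}2 .$$
Take an initial part of the run with $\eta=\sum p\le1/2$. The removed region is a difference of boxes with volume at most $\eta|A|$, and it too satisfies (4). Telescoping, with $N$ and $\tau$ evaluated at $A$, gives
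$$\sum pG\lesssim\sqrt{\eta\Lambda/N}\le\tau\sqrt{\eta K/m}.$$
Since $\tau$ increases along the run, adequacy gives $\eta\lesssim K^{31}/m$. By (a), the sum can then never reach $1/2$, so this holds for the whole run. Thus $\sum pG\lesssim\tau K^{16}/m$, which gives the bound for strong steps. ∎

**Lemma 13.** *If some candidate at a regular step is not flat, then the step splits a non-flat dimension $j$ within $n^{-3/4}$ of $\theta_j$ or of an end of its range. With probability $1-O(1/n)$, there are $O(mK)$ steps at good cells that are not blind.*

*Proof.* Let $j$ be non-flat, and let $a\in[\rho,1-\rho]$ be the relative position of $\theta_j$. Let $v_0,v_1$ be the ideal variances to its left and right, and let $\Delta$ be the difference of the means. A mixture with left proportion $y$ has variance $v_1+U(y)$, where
$$U(y)=\alpha y-\Delta^2y^2,\qquad\alpha=v_0-v_1+\Delta^2 .$$
Proposition 4(b) gives $\gamma:=|\alpha|+\Delta^2\gtrsim\rho^{2s}$. The ideal gain is
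$$\Gamma(u)=2U(a)-U(\min(1,a/u))-U\big((a-u)_+/(1-u)\big).$$
By reflection assume $a\le1/2$. There are three cases.

- If $\alpha\ge0$, then $\Gamma(2/3)=a\alpha/2+a^2\Delta^2/4$.
- If $\alpha<0$ and $a\le1/3$, then $\Gamma(1/3)=a|\alpha|+7a^2\Delta^2$.
- Otherwise $\Gamma(1/3)\ge|\alpha|/4+\Delta^2/2$.

So the range contains an ideal gain of at least $B^{-O(s)}$. Empirical and ideal gains differ by at most $B^{O(s)}n^{-1/2}$, and flat dimensions have ideal gain zero. Hence a non-flat dimension wins.

Let $u$ be the winning position. Let $I$ be the part of the range on the same side of $a$ as $u$; its length is at least $\rho$. On $I$ we have $\Gamma=\text{const}-U(y(u))$ with $|y'|\ge\rho$, so $y$ covers an interval of length $L\ge\rho^2$.

Center this interval and write $-U=\text{const}+gt+\Delta^2t^2$ for $|t|\le L/2$. Then $|g|+\Delta^2L\ge\gamma L/3$. Say the winner has $t\ge0$. If $g\ge-\Delta^2L/4$, move to $L/2$, and otherwise move to $-L/2$. In either case the function rises by at least $(|g|+\Delta^2L)/5$ times the distance moved. So some end $u^*$ of $I$ satisfies
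$$\Gamma(u^*)-\Gamma(u)\ge B^{-O(s)}|u^*-u| .$$

The gain is a function of the masses and first two moments of the children, with first and second derivatives at most $B^{O(s)}$. Apply Lemma 9(a) to the slab between $u$ and $u^*$. The slivers lie in other dimensions, so they meet it in volume $O(n^{-3/4}|u^*-u|)$. This gives
$$|(G-\Gamma)(u^*)-(G-\Gamma)(u)|\le B^{O(s)}\big(\sqrt{|u^*-u|/n}+1/n\big).$$
Since $G(u^*)\le G(u)$, we get $|u^*-u|\le B^{O(s)}/n\le n^{-3/4}$.

For the last claim, consider a good cell that is not blind. With conditional probability at least $c$, the step is regular, all $j\le s$ are candidates, and their ranges avoid a fraction $c/m$ at each end. An active side then shrinks by a factor $1-c/m$. This can happen only $O(m\log B)$ times, so a Chernoff bound completes the proof. ∎

The remaining results need randomness that the tree has not yet used. We begin with an estimate for random bridges.

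**Lemma 14.** *Let $|a_i|\le1$, $\sum_{i\le q}a_i=0$ and $\sum_{i\le q}a_i^2\ge cq$. Let $Z(v)=\sum a_i\mathbb I\{U_i\le v\}$, with $U_i$ independent and uniform on $[0,1]$. For $\kappa\le1/2$ and $y\ge1$,*
$$\mathbb P\big(\min_{v\le\kappa}Z(v)\ge-y\big)\lesssim y/\sqrt{\kappa q},\qquad\mathbb E\max_{v\le\kappa}Z(v)^2\lesssim\kappa q .$$

*Proof.* The process $Z(v)/(1-v)$ is a martingale with jumps at most $2$ on $[0,1/2]$. Doob's inequality gives the second claim.

Put $L=\sqrt{\kappa q}$, which we may assume is at least $1$. The predictable variation at $\kappa$ is at least $\kappa\sum a_i^2\mathbb I\{U_i>1/2\}$. By Chebyshev's inequality, this exceeds $cL^2/4$ except with probability $O(1/q)$.

Stop the martingale at $\kappa$ or on leaving $[-2y,L]$. The stopped value has mean zero and lies in $[-2y-2,L+2]$. So it exits above with probability $O(y/L)$, and its second moment is at most $(2y+2)(L+2)$. By Markov's inequality, it accumulates variation $cL^2/4$ without exiting with probability $O(y/L)$. An exit below gives $Z<-y$. ∎

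A *window* is a fixed open interval $W\subseteq[0,1]$ in a dimension $j$, with $\theta_j\notin W$ if $j\le s$. Its *shadow path* is the path of $X$ when splits $(j,x)$ with $x\in W$ are declared invalid, using the same data and randomness. It agrees with the true path until the latter is split inside $W$. In particular they agree as long as side $j$ of the true cell contains $W$.

Let $\mathcal G$ record everything except the positions within $W$ of the structure points whose $j$th coordinate lies in $W$. These positions affect neither the gain nor the validity of any permitted split, so the shadow path is $\mathcal G$-measurable. Given $\mathcal G$, they are independent and uniform on $W$. The same construction applies to windows in several dimensions at once.

**Lemma 15.** *Let $A$ be a $\mathcal G$-measurable good cell in which $j$ is flat, and suppose side $j$ has length $\ell$ and contains $W$. Let $B^{-7}\le\varepsilon\le1$ and $B^{-28}\le h\le\varepsilon^2|W|/(K\Lambda)$. Let $z$ be $\mathcal G$-measurable with $(z,z+h)\subseteq W$. Outside an exceptional event of conditional probability $O(\varepsilon)$, some $x\in[z+\varepsilon^3h,z+h]$ has*
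$$b(x)-b(z)\le-\varepsilon\sqrt{h/(\ell N)} .$$
*The same holds for $-b$, and to the left of $z$. Exceptional events in different dimensions are conditionally independent.*

*Proof.* Let $F=A\cap\{x_j\in W\}$, and let the $a_i$ be the values of $\xi$ at its $q$ structure points, minus their average. The three-point assumption and compactness bound $\mathrm{Var}_{Q_\beta}((Y-\mu)^2)$ below, uniformly in $\mu\in[0,1]$. So on $\mathcal E$ we have $q\asymp N|W|/\ell$ and $\sum a_i^2\ge cq$. Both conditions are $\mathcal G$-measurable, and we take the exceptional event to be empty when they fail.

Rescale $W$ to $[0,1]$ and rotate it so that $z$ becomes $0$. Apply Lemma 14 with $y=\varepsilon\sqrt{Nh/\ell}$, using its first bound up to $z+h$ and its second up to $z+\varepsilon^3h$. Except with probability $O(\varepsilon)$, we have $Z<-y$ at some $x$ in the stated interval. This event depends only on $\mathcal G$ and the positions hidden in $W$. Finally,
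$$b(x)-b(z)=\frac{2Z}N+O\Big(\frac{h|H(F)|}{|W||A|}+\frac{h|H(A)|}{\ell|A|}\Big).$$
By (4), the error is $O\big(\sqrt{h\Lambda/|W|}\sqrt{h/(\ell N)}\big)$, which is less than $y/N$. ∎

**Proposition 16.** *With probability $1-O(1/K)$, every regular step $t<T$ at which at least $D/2$ sides $j>s$ contain $(\delta,1/2)$ is adequate.*

*Proof.* Fix $t$ and a set $J$ of dimensions $j>s$, and hide the window $(\delta,1/2)$ in each. Apply Lemma 15 to the shadow cell at time $t$, with $z=\delta$, $h=K^{26}/B$ and $\varepsilon=1/K$. The probability of $D/8$ or more exceptional events is at most $2^D(C/K)^{D/8}$. Summed over all $J$ and $t<T$, this is $O(1/n)$. We may therefore take $J$ to be the set in the statement, for which the shadow cell is the true cell.

By Lemma 9(b) and (4), the sum of $|b(\delta)|$ over the dimensions in $J$ is $O(D\sqrt{\delta K/N})$. So all but $D/8$ of them have $|b(\delta)|\lesssim K^{-3/2}\sqrt{h/N}$. At least $D/4$ dimensions thus have a threshold with
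$$h/K^3\le u\le6h,\qquad b(x)\le-\sqrt{h/N}/(2K).$$
By (3), its gain is at least $cK^{-14}\tau$.

Such thresholds are determined by the data and the cell, before the draws at this step. Given (R1), at least $D/20$ of their dimensions are candidates, except with probability $e^{-cD}$. Each range contains its threshold independently with probability at least $cmh/K^3=cK^{23}/D$. All of them miss with probability at most $e^{-cK^{23}}\le1/n$. Sum over $t$. ∎

**Proposition 17.** *With probability $1-O(1/K)$, only $O(D/K)$ regular steps at cells that are blind but not pure fail to be strong.*

*Proof.* Each such cell has a dimension $j\le s$ that has never been cut, so fix $j$. Say a step *counts* if its cell is blind, it has at least $D/4$ candidates, it is not strong, and $j$ is still uncut afterwards. It suffices to show that fewer than $L=\lceil D/K\rceil$ steps count.

Call a blind cell with $j$ uncut *favorable* if some $x\in[K^3/B,K^6/B]$ in dimension $j$ has gain at least $K^{-5}\tau$. Hide the window $(0,\theta_j)$. If $L$ true steps count, the first $L$ of them are also the first $L$ that count on the shadow path, and those are $\mathcal G$-measurable. Apply Lemma 15 to each, with $z=0$, $h=K^6/B$ and $\varepsilon=1/K$. By (3), outside the exceptional event there is a gain of at least $cK^{-4}\tau$. By Markov's inequality, half or more of these cells are unfavorable with probability $O(1/K)$.

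Now condition on the data and the true path up to a favorable cell. A step counts only if it has at least $D/4$ candidates and no candidate other than $j$ offers a strong split. Given this event, the number of candidates and the other ranges, the candidate set is a uniform subset of a set containing $j$. So it contains $j$ with probability at least $1/4$. Independently, the range of $j$ contains the favorable threshold with probability at least $cK^3/D$. If both happen, $j$ is cut. Therefore
$$\mathbb P(\text{the step counts}\mid\text{past})\lesssim (D/K^3)\,\mathbb P(\text{the step cuts }j\mid\text{past}).$$
The first cut of $j$ happens at most once, so the expected number of favorable steps that count is $O(D/K^3)$. Their number reaches $L/2$ with probability $O(K^{-2})$. ∎

**Proposition 18.** *With probability $1-O(1/B)$, no regular flat step $t<T$ with $p\le1/4$ splits an active dimension within $\rho$ of a critical value.*

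*Proof.* Fix $j\le s$, and put $h=B^{-28}$ and $\varepsilon=B^{-7}$. Use the windows $(\theta_j+i\omega,\theta_j+(i+2)\omega)$ for integers $i\ne-1$. To a critical value $z\ge\theta_j$ assign the window with $i=\lfloor(z-\theta_j)/\omega\rfloor$, which contains $(z,z+h)$. Values $z<\theta_j$ are treated by reflection.

Suppose such a step has a threshold $x$ with $|x-z|\le\rho$. By (R3), the assigned window $W$ lies in the range. Hence the true cell is also the shadow cell for $W$, and $G(x')\le G(x)$ for all $x'\in[z,z+h]$.

Here $|u'-u|\le2hB$ and $B^{-5}\le p\le1/4$, so $|\varphi(u')|\ge1$ and $|\varphi(u)/\varphi(u')-1|\lesssim hB^6$. Lemma 11 gives, for all these $x'$,
$$\operatorname{sign}(\varphi(u))\,\big(b(x')-b(z)\big)\ge-C\sqrt{\Lambda/N}\,\big(hB^6+\sqrt{\rho/\ell}\big)>-\varepsilon\sqrt{h/(\ell N)} .$$
The last inequality holds because $hB^6=\sqrt\rho=B^{-22}$, $\varepsilon\sqrt h=B^{-21}$ and $\Lambda\le B$. So an exceptional event of Lemma 15 has occurred.

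The probability in question is therefore at most $O(\varepsilon)$ times the expected number of pairs $(t,W)$ such that the shadow cell for $W$ at time $t$ is good and has a critical value assigned to $W$. At most $2T$ windows contain one of the first $T$ true thresholds, and these contribute at most $2T^2$ pairs. For all other windows the shadow path is the true path, so together they contribute $O(T)$ pairs. The probability is $O(\varepsilon T^2)=O(1/B)$. ∎
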